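# Gaussian Beliefs Suffice for Peer-to-Peer Federated Learning of Log-Concave Models

Claude

*Autonomous unpublished manuscript*

## Abstract

In peer-to-peer federated learning, each node updates a belief about the model with its own data and then pools it geometrically with the beliefs of its neighbors. The theory of this rule assumes exact Bayesian updates, while implementations project onto Gaussians in every round. We show that Gaussian beliefs suffice for log-concave likelihoods, provided that the likelihood is tempered and the variational covariance update is damped. With $N$ nodes, $n$ samples per node and $d$ parameters, every node attains the centralized minimax rate $\tilde O(d/(Nn))$ within $\tilde O(Nd^2/g)$ rounds, where $g$ is the spectral gap of the network. No identifiability, smoothness, strong convexity, warm start or similarity between nodes is needed, and the scale of the problem enters only through logarithms. We also give guarantees for misspecified data and for a single pass. Finally, we show that the usual mean-field rule can need exponentially many rounds, and that full covariances without damping can also stall.

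## 1 Introduction

Federated learning trains one model on data that stay on many devices (McMahan et al., 2017). Lalitha et al. (2019a) removed the server by casting the task as social learning on a graph. Each node applies Bayes' rule locally and then takes a weighted geometric mean of its neighbors' beliefs. They proved a sample complexity bound for finite parameter sets. For non-conjugate models they replaced Bayes' rule with Gaussian variational inference, and observed accuracy close to that of a central learner.

Their theorem does not cover that algorithm. The follow-up of Lalitha et al. (2019b) makes the projection part of the rule, but its theorem takes the variational family to be all distributions on a finite set. The difficulty is that each projection discards information, and the resulting error becomes part of every neighbor's prior. We ask whether nodes that exchange only Gaussian beliefs can still learn as well as a node that holds all the data. Our setting has two features.

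- **Gaussian Messages:** A node sends one mean and one covariance per round, and the nodes never pause to reach agreement.
- **Irregular Local Problems:** The likelihood may be nonsmooth, the Fisher information may be singular, and the input distributions of the nodes may be unrelated.

**Example 1** (Distributed Logistic Regression). Let $\mathsf P(y\mid x)=1/(1+e^{-y\langle\theta^*,x\rangle})$ with $|x|\le G$ and $|\theta^*|\le B$, and let each node see inputs from its own region of $\mathbb R^d$. If $GB$ is large, the labels are nearly deterministic. A local posterior then resembles the prior restricted to a polyhedral cone, and is far from Gaussian. Our bounds are polylogarithmic in $GB$ and do not depend on the regions.

We prove the following results.

- A damped variational rule gives every node the centralized minimax rate, up to one logarithm. The graph affects only the number of rounds (Theorem 1).
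- With no assumption on how the data arise, the same rule approximates the mode of the centralized posterior (Theorem 2). If each sample is used once and discarded, the risk is $\tilde O(d^2/(gn))$ (Theorem 3).
- The published mean-field rule needs $e^{\Omega(N)}$ rounds on a linear regression with two parameters. Without damping, even full covariances can need $\Omega(GB)$ rounds (Theorem 4).

Geometric pooling of exact posteriors has been analyzed on finite sets (Shahrampour et al., 2016; Lalitha et al., 2018) and on continuous sets (Uribe et al., 2022). Variational versions appear in Wang et al. (2022) and Paritosh et al. (2023). For a single learner, Chérief-Abdellatif et al. (2019) and Ohn (2026) bound the regret of approximate posteriors. Lee et al. (2025, 2026) prove frequentist guarantees for Gaussian recursions in regular models, using large batches or a warm start. Gossip methods based on gradients have round bounds that are polynomial in a condition number or in $GB$ (Scaman et al., 2019). To our knowledge, Theorem 1 is the first finite-sample centralized rate for decentralized variational learning of general log-concave models.

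We borrow three ideas from the convex bandit algorithm of Lattimore and György (2023): shrinking a Gaussian curvature update by about $1/d$, comparing smoothed Hessians at nearby points, and keeping the target inside an ellipsoid by induction. We use them to show that the damped variational step satisfies an analogue of Bayes' identity. We then show that the normalizing constant of geometric pooling pays for the disagreement between nodes, which removes any need for their data to be similar.

**Notation:** We write $[N]=\{1,\dots,N\}$, $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$ for the operator norm of a matrix or the $L^2$ norm of a function. Distributions are identified with their densities. The notation $\tilde O$ hides powers of the logarithm $L$ defined in (4).

## 2 Problem Setup

### 2.1 The Model

Node $i\in[N]$ holds $n$ i.i.d. pairs $(X_i^{(t)},Y_i^{(t)})$ with $X_i^{(t)}\sim\mathsf P_i$, independently of the other nodes. It has a likelihood $l_i(y;\theta,x)$ with parameter $\theta\in\mathbb R^d$.

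**Assumption 1.** There is a $\theta^*$ with $|\theta^*|\le B$ such that the labels of each node $i$ have conditional density $l_i(\cdot\,;\theta^*,x)$.

Call $f:\mathbb R^d\to\mathbb R$ *$G$-regular* if it is convex and all subgradients $s\in\partial f(\theta)$, $s'\in\partial f(\theta')$ satisfy
$$|s-s'|\le G+G^2|\theta-\theta'|.$$
The sum of a $G$-regular and a $G'$-regular function is $(G+G')$-regular.

**Assumption 2.** For all $i,x,y$, the function $\theta\mapsto-\log l_i(y;\theta,x)$ is $G$-regular.

For bounded inputs, this covers linear, logistic, softmax, probit, Huber and quantile regression. Only $\log G$ enters our bounds.

### 2.2 The Communication Network

Node $i$ gives weight $W_{ij}$ to node $j$. The matrix $W$ is stochastic, and $W_{ij}>0$ exactly when there is an edge from $j$ to $i$.

**Assumption 3.** The directed graph is strongly connected, and $W_{ii}>0$ for all $i$.

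Let $v$ be the stationary distribution of $W$. The *gap* is the largest $g\le1$ such that
$$\operatorname{Var}_v(Wa)\le(1-g)\operatorname{Var}_v(a)\quad\text{for all }a\in\mathbb R^N.$$
It is positive under Assumption 3. Every such graph admits doubly stochastic weights, for which $v_i=1/N$: average the identity with the permutation matrices of directed cycles that cover the edges.

### 2.3 The Learning Criterion

Since $\theta^*$ need not be identifiable, we measure prediction error by squared Hellinger distance:
$$h_j^2(\theta)=1-\mathbb E_{X\sim\mathsf P_j}\int\sqrt{l_j(y;\theta,X)\,l_j(y;\theta^*,X)}\,dy,\qquad \mathcal H(\theta)=\sum_jv_jh_j^2(\theta).$$
A node has learned when its estimate has small $\mathcal H$, so it must also predict well on the inputs of the other nodes. For a central learner with all $Nn$ samples, the minimax rate is of order $d/(Nn)$ already in Gaussian linear regression.

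## 3 Damped Variational Learning Algorithm

Each node keeps a private belief $\rho_i^{(k)}$ and publishes a belief $b_i^{(k)}$.

**Algorithm 1.** Start from $\rho_i^{(0)}=\mathcal N(0,B^2I)$ and $\hat\theta_i^{(0)}=0$. In rounds $k=1,\dots,T$, every node $i$ does the following with a local loss $f_i^{(k)}$.

1. *Variational step.* Writing $\rho_i^{(k-1)}=\mathcal N(m_i,\Sigma_i)$, compute
$$\mathcal N(\mu_i,S_i)=\operatorname*{argmin}_{q\text{ Gaussian}}\ \mathbb E_qf_i^{(k)}+D_{\rm KL}(q\,\|\,\rho_i^{(k-1)}).\tag{1}$$
2. *Damping.* Send to the out-neighbors
$$b_i^{(k)}=\mathcal N(\mu_i,C_i),\qquad C_i=(1-\gamma)\Sigma_i+\gamma S_i.\tag{2}$$
3. *Pooling.* Set
$$\rho_i^{(k)}\propto\prod_j\big(b_j^{(k)}\big)^{W_{ij}}.\tag{3}$$
This is the Gaussian with precision $\Lambda=\sum_jW_{ij}C_j^{-1}$ and mean $\Lambda^{-1}\sum_jW_{ij}C_j^{-1}\mu_j$.
4. Declare the mean of $\rho_i^{(k)}$ as the estimate $\hat\theta_i^{(k)}$.

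Taking $\gamma=1$ and the negative log-likelihood as the loss gives the variational rule of Lalitha et al. (2019a). For convex losses, (1) is strictly convex and coercive in $(\mu,S^{1/2})$. We assume that it is solved exactly.

Fix $\delta\in(0,1)$ and a sufficiently large universal constant $C_0$. We use
$$L=C_0\log\frac{2dNnT(1+GB)}{\delta},\qquad R=2^{10}dL^{5/2},\qquad \gamma=\frac1{18R\sqrt L},\tag{4}$$
and put $K=R^2/40$ and $T_0=NK/g=O(Nd^2L^5/g)$.

We consider two choices of loss. In *replay mode* with parameter $D\ge1$, a node uses its whole dataset and its share of the prior in every round:
$$f_i^{(k)}=\eta V_i,\qquad V_i(\theta)=\frac{|\theta|^2}{2NB^2}-\sum_{t=1}^n\log l_i(Y_i^{(t)};\theta,X_i^{(t)}),\qquad \eta=\frac g{65D}\sqrt{\frac{T_0}T}.$$
The minimizer of $V=\sum_iV_i$ is the mode of the centralized posterior. In *streaming mode*, $T=n$ and $f_i^{(k)}(\theta)=-\frac12\log l_i(Y_i^{(k)};\theta,X_i^{(k)})$.

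## 4 Analysis of Learning Algorithm

**Theorem 1.** *Suppose that Assumptions 1–3 hold and $W$ is doubly stochastic. Run Algorithm 1 in replay mode with $D=12dL$. With probability at least $1-\delta$, there is an open convex set $\mathcal C$ with*
$$\mathcal H(\theta)\le\frac{24\,dL}{Nn}\qquad\text{for all }\theta\in\mathcal C,$$
*such that, in all but a fraction $1100\sqrt{T_0/T}$ of the rounds $0\le k<T$, every node has $\hat\theta_i^{(k)}\in\mathcal C$.*

**Remark 1.** Beyond the factor $L$, the number of rounds does not depend on $n$, $G$ or $B$. It does not depend at all on the conditioning of the model or on how the inputs are divided among the nodes.

The next result allows arbitrary data. It measures heterogeneity by how much the nodes would gain by fitting separate models.

**Theorem 2.** *Suppose that Assumptions 2 and 3 hold and $W$ is doubly stochastic. Fix any datasets for which the minimizer $\theta^\circ$ of $V$ has $|\theta^\circ|\le RB/10$. Run replay mode with*
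$$D\ge\max\Big\{1,\ 2\sum_j\big(V_j(\theta^\circ)-\min V_j\big)\Big\}.$$
*For every $\zeta\in(0,D]$, in all but a fraction $1100(D/\zeta)\sqrt{T_0/T}$ of the rounds $0\le k<T$, every node has $V(\hat\theta_i^{(k)})<V(\theta^\circ)+\zeta$.*

Both theorems are proved in Appendix A. In streaming mode, a node stores nothing but its belief, and $W$ need not be doubly stochastic.

**Theorem 3.** *Under Assumptions 1–3, in streaming mode, with probability at least $1-\delta$,*
$$\frac1n\sum_{k=0}^{n-1}\sum_iv_i\,\mathcal H(\hat\theta_i^{(k)})\le\frac{R^2}{gn}=O\Big(\frac{d^2L^5}{gn}\Big).$$

The proof is in Appendix B.

### 4.1 Upper Bound on True Risk

Theorem 1 yields a final estimate $\hat\theta_i$ in either of two ways. If $T\ge(1100/\delta)^2T_0$, the nodes stop at a common uniformly random round. If $T>1100^2(d+1)^2T_0$, each node can instead take a *centerpoint* of its own estimates. This is a point such that every closed halfspace containing it contains at least a fraction $1/(d+1)$ of them. It exists by Rado's centerpoint theorem.

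Let $\mathcal R_j(\theta)=\mathbb E_{\mathsf P_j}\int r_j(X,y)\,l_j(y;\theta,X)\,dy$ for risk functions $|r_j|\le r_{\max}$.

**Corollary 1.** *In the setting of Theorem 1, with either final estimate, with probability at least $1-2\delta$ every node $i$ satisfies*
$$\mathcal H(\hat\theta_i)\le\frac{24dL}{Nn},\qquad \frac1N\sum_j|\mathcal R_j(\hat\theta_i)-\mathcal R_j(\theta^*)|\le14\,r_{\max}\sqrt{\frac{dL}{Nn}}.$$

*Proof.* The random round is exceptional with probability at most $\delta$. A centerpoint outside $\mathcal C$ would lie in a closed halfspace disjoint from $\mathcal C$, and that halfspace contains too few estimates. For the second bound, Cauchy–Schwarz gives $|\mathcal R_j(\theta)-\mathcal R_j(\theta^*)|\le2\sqrt2\,r_{\max}h_j(\theta)$. Now apply Jensen's inequality. ∎

## 5 Lower Bounds for the Undamped Rule

The neural network experiments of Lalitha et al. (2019a) use $\gamma=1$ and restrict (1) to diagonal covariances. Neither that rule nor its full-covariance version has guarantees of the above kind.

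**Theorem 4.** *There are instances satisfying Assumptions 1–3, with $B=1$, that have the following properties.*

*(a) The model is linear regression with $d=2$ and $G=\sqrt2$, and $W_{ij}=1/N$. Run the diagonal rule with $\gamma=1$, any fixed batch size and any fixed power of the likelihood, on fresh or replayed data. In each round $k\le e^{N/4}-1$, with probability at least $1/2$, every node has $\mathcal H(\hat\theta_i^{(k)})\ge1/(17N)$.*

*(b) The model is logistic regression with offsets, with $d=N=1$ and $G$ large. Run the rule with $\gamma=1$ on one fresh sample per round, with the likelihood raised to a power $\eta\in[1/2,1]$. With probability at least $3/4$, we have $\mathcal H(\hat\theta^{(k)})\ge G^{-o(1)}$ for all $k\le G/20$.*

The proof is in Appendix C.

**Remark 2.** On the first instance, Theorem 1 gives risk $\tilde O(1/(Nn))$ in $\tilde O(N)$ rounds. On the second, Theorem 3 gives average risk $G^{-1+o(1)}$ over the same $G/20$ rounds. For $\eta=1/2$, damping is the only difference between the two algorithms in that comparison.

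## 6 Discussion and Future Work

For log-concave models, exchanging Gaussian beliefs costs at most a logarithmic factor in the minimax rate, on any strongly connected graph. Several questions remain. Our results cover the last layer of a neural network but not its hidden layers. Messages contain $O(d^2)$ numbers, and Theorem 4 does not rule out every cheaper family. We do not control the last iterate, and our constants are far from practical. Nor do we claim that $T_0$ is optimal: protocols outside the belief-pooling framework, such as simulating a central cutting-plane method, can use fewer rounds. It would be interesting to know whether Gaussian beliefs can attain the rate $d/(Nn)$ in streaming mode.

## A Proofs of Theorems 1 and 2

### A.1 The Potential

Throughout, the losses are $G_*$-regular with $G_*=nG+1/B$. In replay mode this uses $\eta\le1$, which we check below. Let $\kappa=1+2TG_*B$. For large $C_0$ we have $L\ge\max\{4,\log(1+2\kappa^2RT)\}$.

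Fix a target $\theta^\circ$ with $|\theta^\circ|\le RB/10$, and define
$$\Psi(\mathcal N(m,\Sigma))=\tfrac12(\theta^\circ-m)^\top\Sigma^{-1}(\theta^\circ-m)+\frac L\gamma\log\det\frac{\kappa^2\Sigma}{B^2}.$$
The initial value is at most $R^2/200+18RdL^{5/2}\le K-1$. The following lemmas are proved in Appendix D.

**Lemma 1.** *Every covariance in Algorithm 1 lies between $B^2\kappa^{-2}I$ and $B^2I$. In particular, both terms of $\Psi$ are nonnegative.*

**Lemma 2.** *Let steps (1) and (2), with loss $f$, turn $\rho$ into $b$. Put $\xi=f(\theta^\circ)+\log\mathbb E_\rho e^{-f}$. If $\Psi(\rho)+\xi\le10K$, then $\Psi(b)\le\Psi(\rho)+\xi+1/T$.*

An exact Bayesian update changes $-\log\rho(\theta^\circ)$ by exactly $\xi$. Lemma 2 is the analogue of that identity.

**Lemma 3.** *Let $\rho_i=e^{J_i}\prod_jb_j^{W_{ij}}$ be the pooled beliefs. Then $J_i\ge0$, and*
$$\Psi(\rho_i)\le\sum_jW_{ij}\Psi(b_j)-J_i,\qquad \Omega:=\sum_{i,j}v_iv_j\|\sqrt{\rho_i}-\sqrt{\rho_j}\|^2\le\frac2g\sum_iv_iJ_i.$$

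Write $\Psi_i^k=\Psi(\rho_i^{(k)})$. Let $\xi_i^k$ and $\Omega^k$ be the quantities above in round $k$, with $\Omega^0=0$. A bar denotes the $v$-average over nodes. Call round $k$ *safe* if $\Psi_i^{k-1}+\xi_i^k\le10K$ for all $i$. In a safe round,
$$\Psi_i^k\le\sum_jW_{ij}(\Psi_j^{k-1}+\xi_j^k)+\frac1T,\qquad \bar\Psi^k\le\bar\Psi^{k-1}+\bar\xi^k+\frac1T-\frac g2\Omega^k.\tag{5}$$

We use two inequalities to move expectations between densities $\rho$ and $\rho'$:
$$\mathbb E_\rho\phi\le2\mathbb E_{\rho'}\phi+2\|\sqrt\rho-\sqrt{\rho'}\|^2\qquad\text{if }0\le\phi\le1,\tag{6}$$
$$\mathbb E_\rho\phi\le\mathbb E_{\rho'}(\phi+\phi^2/c)+2c\|\sqrt\rho-\sqrt{\rho'}\|^2\qquad\text{if }|\phi|\le c.\tag{7}$$
Both follow by expanding $\rho=(\sqrt{\rho'}+(\sqrt\rho-\sqrt{\rho'}))^2$ and applying Young's inequality to the cross term.

### A.2 A Deterministic Bound

Adding constants to the $V_j$ does not change the algorithm. Put $U=16D$ and $\tilde V_j=\min\{V_j,U\}$.

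**Proposition 1.** *Let $W$ be doubly stochastic, and let $\theta^\circ$ minimize $V$, with $|\theta^\circ|\le RB/10$. Suppose that the additive constants can be chosen so that $V(\theta^\circ)\le0$ and, everywhere on $\mathbb R^d$,*
$$\min_jV_j\ge-D,\qquad \frac1{8U}\sum_j\tilde V_j^2\le\sum_j\tilde V_j+D.\tag{8}$$
*Then the conclusion of Theorem 2 holds.*

*Proof.* Let $\beta=65\sqrt{T_0/T}$, so that $\eta=\beta g/(4225D)$ and $T\eta\beta D/N=K$. We may assume $\beta\le1/2$, since otherwise the claim is vacuous. In particular $\eta\le1$.

If some $V_j(\theta)\ge U$, then (8) gives $\sum_j\tilde V_j(\theta)\ge U/8-D=D$. Hence $V_j(\theta^\circ)<U$ for all $j$, and
$$\mathcal E:=\sum_j\tilde V_j-V(\theta^\circ)\ \ge\ \min\{V-V(\theta^\circ),D\}\ \ge\ 0.\tag{9}$$

*Average drift.* Let $\phi_j=e^{-\eta\tilde V_j}-1$. Since $\log x\le x-1$,
$$\xi_j^k\le\eta V_j(\theta^\circ)+\mathbb E_{\rho_j^{(k-1)}}\phi_j.$$
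We have $|\phi_j|\le2\eta|\tilde V_j|\le g/8$ and $\phi_j\le-\eta\tilde V_j+\eta^2\tilde V_j^2$. Therefore
$$\phi_j+\frac8g\phi_j^2\le-\eta\tilde V_j+\frac{33\eta^2}g\tilde V_j^2\le-\eta\tilde V_j+\eta\beta\frac{\tilde V_j^2}{8U}.$$
Apply (7) with $c=g/8$, $\rho=\rho_j^{(k-1)}$ and $\rho'=\rho_i^{(k-1)}$, and average over $i$ and $j$. By (8), $\sum_j\tilde V_j^2/(8U)\le\mathcal E+D$. With $\bar\rho^{k}$ the uniform mixture of the private beliefs, we obtain
$$\bar\xi^k\le-\frac\eta{2N}\mathbb E_{\bar\rho^{k-1}}\mathcal E+\frac{\eta\beta D}N+\frac g4\Omega^{k-1}.$$
If rounds $1,\dots,k$ are safe, summing (5) gives
$$\bar\Psi^k+\frac g4\sum_{t\le k}\Omega^t+\frac\eta{2N}\sum_{t<k}\mathbb E_{\bar\rho^t}\mathcal E\le2K.\tag{10}$$

*Every round is safe.* We always have $\xi_j^t\le\eta(U+D)=17\eta D$. Let $\tau=\lceil(2/g)\log N\rceil$. The entries of $W^\tau$ are at most $1/N+(1-g)^{\tau/2}\le2/N$, and $17\eta D(\tau+1)\le L$. Suppose that rounds $1,\dots,k$ are safe. Iterate the first inequality of (5) back $\min\{\tau,k\}$ rounds, and use (10) or the initial value. This gives
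$$\Psi_i^k+\xi_i^{k+1}\le4K+L+1\le10K.$$
By induction, (10) holds with $k=T$.

*Counting rounds.* The set $\mathcal C_\zeta=\{V<V(\theta^\circ)+\zeta\}$ is convex. If it omits $\hat\theta_i^{(k)}$, then its complement contains a halfspace through the mean of $\rho_i^{(k)}$, and so has mass at least $1/2$. By (6) averaged over the other node, (9) and Markov's inequality, that mass is at most $2\mathbb E_{\bar\rho^k}\mathcal E/\zeta+2N\Omega^k$. By (10), the number of rounds in which this happens at some node is at most
$$\frac{16NK}{\eta\zeta}+\frac{32NK}g=\frac{16\beta DT}\zeta+32T_0\le1100\,\frac D\zeta\sqrt{T_0T}.\qquad∎$$

**Proof of Theorem 2.** Normalize $V_j(\theta^\circ)=0$. The negative parts of the $V_j$ then sum to at most $D/2$ everywhere. Hence $V_j\ge-D$ and
$$\frac1{8U}\sum_j\tilde V_j^2\le\sum_j|\tilde V_j|\le\sum_j\tilde V_j+D.$$
Proposition 1 applies. ∎

### A.3 Proof of Theorem 1

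Rescale so that $B=1$, and normalize $V_j(\theta^*)=0$. Then $V_j=\Delta_j+(|\theta|^2-|\theta^*|^2)/(2N)$, where $e^{-\Delta_j(\theta)}$ is the likelihood ratio of $\theta$ to $\theta^*$ on the data of node $j$. Thus
$$\mathbb Ee^{-\Delta_j}=1,\qquad \mathbb Ee^{-\Delta_j/2}\le e^{-nh_j^2}.$$
Call a quantity *moderate* if it is at most a universal power of $2dLNn(1+G)/\delta$. For large $C_0$, each moderate quantity below has logarithm at most $L$.

*Step 1: lower envelopes.* Consider the $N+1$ functions $\Delta_j+|\theta|^2/(4N)$ and $\sum_j\Delta_j+|\theta|^2/4$. By Fubini's theorem and Markov's inequality, with probability at least $1-\delta/2$ each such function $F$ satisfies
$$\int e^{-F}\le\frac{2(N+1)}\delta(4\pi N)^{d/2}.$$
Each $F$ is $G'$-regular with $G'=NnG+1$. So $F\le\min F+2$ on a ball of radius $1/G'$, whose volume is at least $(G'\sqrt d)^{-d}$. It follows that $\min F\ge1-dL$, and hence
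$$V_j(\theta)\ge\frac{|\theta|^2}{4N}-dL,\qquad V(\theta)\ge\frac{|\theta|^2}4-dL.$$
In particular $V_j\ge-D$. The minimizer $\theta^\circ$ of $V$ has $V(\theta^\circ)\le0$, so $|\theta^\circ|\le2\sqrt{dL}\le R/10$.

Let $\mathcal B$ be the ball of radius $2\sqrt{N(U+dL)}$ about the origin. Outside $\mathcal B$, every $\tilde V_j$ equals $U$. Each $V_j$ is minimized in $\mathcal B$, so by regularity it has a moderate Lipschitz constant there.

*Step 2: a fixed parameter.* Let $\chi(y)=y-y^2/(8U)$ on $[-U,U]$, extended continuously by constants. It is nondecreasing and $\frac54$-Lipschitz. Since $\tanh x\ge x/(1+x)$ for $x\ge0$, we have $\log\cosh x\ge x^2/(2+2|x|)$. So $e^{y^2/(32U)}\le\cosh(y/8)$ for $|y|\le U$, and for every real $y$,
$$e^{-\chi(y)/4}\le\tfrac12e^{-y/8}+\tfrac12e^{-3y/8}+e^{-U/8}.$$
Put $w_j=\min\{nh_j^2,U/4\}$. Jensen's inequality gives
$$\mathbb Ee^{-\chi(\Delta_j)/4}\le e^{-nh_j^2/4}+e^{-U/8}\le e^{-w_j/4}(1+e^{-D}).$$
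The nodes are independent and $(1+e^{-D})^N\le e$. Thus, for each fixed $\theta$, the inequality
$$\sum_j\chi(\Delta_j)\ge\sum_jw_j-8dL$$
fails with probability at most $e^{1-2dL}$.

*Step 3: all parameters.* Let $|\theta-\theta'|=s$. Regularity gives
$$\sqrt{l_j(y;\theta,x)\,l_j(y;\theta',x)}\ge e^{-(Gs+G^2s^2)/4}\,l_j\big(y;\tfrac{\theta+\theta'}2,x\big).$$
Integrating and using the triangle inequality for Hellinger distance, we get $|h_j^2(\theta)-h_j^2(\theta')|\le\sqrt{Gs+G^2s^2}$.

Choose a deterministic net of $\mathcal B$, with moderate inverse mesh, so that on the event of Step 1 both $\sum_j\chi(V_j)$ and $\sum_jw_j$ change by at most $1$ on moving to the nearest net point. It has at most $e^{dL}$ points. By a union bound, Step 2 holds at all of them with probability at least $1-\delta/2$. Since $V_j\ge\Delta_j-1/(2N)$ and $8dL+3\le D$, we obtain on $\mathcal B$
$$\sum_j\Big(\tilde V_j-\frac{\tilde V_j^2}{8U}\Big)=\sum_j\chi(V_j)\ge\sum_jw_j-D.\tag{11}$$
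Outside $\mathcal B$ the left side is $7NU/8$, so (11) holds everywhere.

This proves (8). Apply Proposition 1 with $\zeta=D$, and let $\mathcal C=\mathcal C_D$. On $\mathcal C$, (11) gives $\sum_jw_j\le V+D<2D<U/4$. No $w_j$ is truncated there, so $Nn\mathcal H<2D=24dL$. ∎

## B Proof of Theorem 3

Take $\theta^\circ=\theta^*$ and put $r_j^k=\mathbb E_{\rho_j^{(k-1)}}h_j^2$. As in the theory of fractional posteriors (Zhang, 2006), the conditional mean of $e^{\xi_j^k}$ given the past is $1-r_j^k\le e^{-r_j^k}$. The samples within a round are independent. For deterministic weights $a_j^t\in[0,1]$, Jensen's inequality therefore gives
$$\mathbb E\exp\sum_{t,j}a_j^t(\xi_j^t+r_j^t)\le1.$$
Use the weights $a_j^t=(W^{k-t})_{ij}\mathbf 1\{t\le k\}$ for each pair $(i,k)$, and also the weights $a_j^t=v_j$. With probability at least $1-\delta$, all $Nn+1$ of these sums are at most $L$.

If the rounds before $k$ are safe, (5) gives
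$$\Psi_i^{k-1}+\xi_i^k\le K+\sum_{t\le k}\sum_j(W^{k-t})_{ij}\xi_j^t\le K+L.$$
So all rounds are safe, and the second inequality of (5) yields $\sum_k(\bar r^k+\frac g2\Omega^k)\le2K$. By (6) with $\phi=h_j^2$,
$$\sum_{k<n}\sum_iv_i\,\mathbb E_{\rho_i^{(k)}}\mathcal H\le2\sum_k(\bar r^k+\Omega^k)\le8K/g.$$

It remains to pass from a Gaussian belief $\rho$ to its mean $m$. Let $p,p_+,p_-$ be the square roots of the likelihoods at $\theta^*$, $m+u$ and $m-u$. By log-concavity, the square root of the likelihood at $m$ is at least $\sqrt{p_+p_-}$. Moreover,
$$\tfrac12p^2+\tfrac14p_+^2+\tfrac14p_-^2-p\sqrt{p_+p_-}=\tfrac12(p-\sqrt{p_+p_-})^2+\tfrac14(p_+-p_-)^2\le(p-p_+)^2+(p-p_-)^2.$$
Integrating gives $h_j^2(m)\le2h_j^2(m+u)+2h_j^2(m-u)$. By symmetry, $\mathcal H(m)\le4\mathbb E_\rho\mathcal H$. Finally, $32K\le R^2$. ∎

## C Proof of Theorem 4

**(a)** Let $y=\langle\theta^*,x\rangle$ plus standard normal noise, with $\theta^*=(1,-1)/\sqrt2$. Node $N$ always sees $x=(1,-1)$, and the other nodes always see $x=(1,1)$. Up to a constant, each loss is $\frac w2(\langle\theta,x\rangle-\bar y)^2$, where $w>0$ is fixed and $\bar y$ is the mean label of the batch.

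The diagonal of $xx^\top$ is the identity. So all precisions equal $(1+kw)I$ after round $k$, and pooling averages the means. Let $z_k$ be the inner product of the common mean with $(1,-1)$, whose true value is $\sqrt2$. Only node $N$ changes it, and solving (1) gives
$$z_k=z_{k-1}+\frac{a_k}N(\bar y_k-z_{k-1}),\qquad a_k=\frac{2w}{1+(k+1)w}\le\frac2{k+1}.$$
Thus $z_k$ is Gaussian with mean at most $2\sqrt2\log(k+1)/N\le1/\sqrt2$. With probability at least $1/2$ we have $z_k\le1/\sqrt2$, and then $h_N^2\ge1-e^{-1/16}\ge1/17$.

**(b)** Let $\theta^*=1$, $M=\lceil\log_2\log G\rceil$ and $s=1/(4M)$. An input $(\alpha,c)$ has label $y=\pm1$ with probability $1/(1+e^{-y\alpha(\theta-c)})$. The inputs are
$$x_0=(G,-5),\qquad x_j=(G,\tfrac14+js)\ \ (1\le j\le M),\qquad x_{M+1}=(1,0),$$
and $x_j$ has probability proportional to $(10M)^{-j}$. Call $x_0,\dots,x_M$ *steep*. The inputs first occur in order of index with probability at least $(1-\frac1{10M})^{M+1}\ge0.8$. All steep labels in the first $G$ rounds are $+1$ with probability $1-o(1)$. Assume both events.

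*The mean barely passes the offsets seen so far.* Suppose that a steep input $(G,c)$, with loss $f$, turns $\mathcal N(m,\sigma^2)$ into the law of $X\sim\mathcal N(\mu,\sigma_+^2)$. Put $p=-\mathbb Ef'(X)>0$ and $H=\mathbb Ef''(X)$. By the stationarity equations (13) below, $\mu-m=\sigma^2p$ and $\sigma_+^{-2}=\sigma^{-2}+H$.

For $a\ge c+s/8$ we have $-f'(\theta)(\theta-a)\le\epsilon:=e^{-Gs/8}$ for all $\theta$. Gaussian integration by parts gives $p(\mu-a)\le\sigma_+^2H+\epsilon$. Since $\sigma\le1$,
$$(\mu-m)(\mu-a)\le\sigma^2-\sigma_+^2+\epsilon.\tag{12}$$
Hence $Q_a=((m-a)_+^2+2\sigma^2)^{1/2}$ grows by at most $\sqrt{2\epsilon}$ in this step.

In the first round, (12) with $a=-4$ gives $p=\mu\le1/4$. Since $p\ge\frac G4\mathsf P(X<-5)$, we get $\sigma_+=O(1/\sqrt{\log G})=o(s)$. Now take $a=\frac14+js+\frac s8$. Until $x_{j+1}$ first occurs, the bound on $Q_a$ keeps the mean in $[0,\frac14+js+\frac s4]$.

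*Each new offset squares the precision.* When one of $x_1,\dots,x_M$ first occurs, its offset satisfies $c-m\ge s/2$. Let $\tilde X$ be $X$ plus an independent logistic variable of scale $1/G$. Then $p/(\eta G)$ and $H/(\eta G)$ are the distribution function and the density of $\tilde X$ at $c$.

If $\mu\le c$, then $p\ge G/4$ and $\mu-m\le1/2$, so $\sigma^{-2}\ge G/2$ already. Otherwise $p\ge s/(2\sigma^2)$. By log-concavity, the ratio of density to distribution function is nonincreasing. Comparing with its value at the mode $\mu$ and using Chebyshev's inequality gives $H/p\ge c_1/(\sigma_++1/G)$. In both cases,
$$\sigma_+^{-2}\ge\min\{G/2,\ (c_2s/\sigma^2)^2\},$$
where $c_1,c_2\in(0,1)$ are universal. The quantity $(c_2s/\sigma)^2$ exceeds $e$ after the first round and never decreases. It is at least squared by each new offset until the precision reaches $G/2$. Since $e^{2^M}\ge G$, that happens before $x_{M+1}$ first occurs.

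Each occurrence of $x_{M+1}$ therefore moves the mean by at most $2/G$. With $a=\frac12+\frac s8$, we get $Q_a\le\frac1{10}+o(1)$ in rounds $1,\dots,\lfloor G/20\rfloor$. So the mean stays below $3/4$, and the input $x_{M+1}$ alone contributes $\Omega((10M)^{-M-1})=G^{-o(1)}$ to $\mathcal H$. ∎

## D Proofs of the Lemmas

Let $q=\mathcal N(\mu,S)$ solve (1) for the prior $\mathcal N(m,\Sigma)$ and the loss $f$. Put $F(a)=\mathbb E_{\mathcal N(a,S)}f$, which is smooth because $f$ grows at most quadratically. The derivative of $\mathbb E_qf$ in $S$ is $\frac12\nabla^2F(\mu)$. This gives the standard stationarity equations (Opper and Archambeau, 2009):
$$\Sigma^{-1}(\mu-m)=-\nabla F(\mu),\qquad S^{-1}=\Sigma^{-1}+\nabla^2F(\mu).\tag{13}$$

**Proof of Lemma 1.** Let $x=\|S^{-1}\|^{1/2}$ and let $e$ be a unit vector. A variable with law $\mathcal N(a,S)$ can be written as $X'+Ze/x$, with $Z$ standard normal and independent of $X'$. Integration by parts in $Z$ gives
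$$e^\top\nabla^2F(a)e=x\,\mathbb E\big[Z\big(\partial_ef(X'+Ze/x)-\partial_ef(X')\big)\big]\le G_*x+G_*^2.$$
By (13), $x^2\le\|\Sigma^{-1}\|+G_*x+G_*^2$, so $x\le\|\Sigma^{-1}\|^{1/2}+2G_*$. Also $S\preceq\Sigma$, the damped covariance lies between $S$ and $\Sigma$, and pooling averages precisions. The lemma follows by induction. ∎

Since $x\le\kappa/B$ and $G_*B\le\kappa/2$, this proof also shows that
$$0\preceq S^{1/2}\nabla^2F(a)S^{1/2}\preceq\kappa^2I\quad\text{for all }a.\tag{14}$$

The first step of the next proof is a variant of the Hessian comparison of Lattimore and György (2023).

**Lemma 4.** *Let $f$ be convex with at most quadratic growth, and let $F(a)=\mathbb E_{\mathcal N(a,I)}f$ satisfy $\nabla^2F\preceq\kappa^2I$. Let $H=\nabla^2F(0)$, $\epsilon>0$ and $L\ge\log(1+\kappa^2/\epsilon)$. If $\lambda\in[0,1]$ and $\lambda|u|\le1/(3\sqrt L)$, then*
$$f(u)\ge F(0)+\langle\nabla F(0),u\rangle+\tfrac\lambda4\big(u^\top Hu-\epsilon|u|^2\big)-2\operatorname{tr}H-d\epsilon.$$

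*Proof.* For a unit vector $e$, let $\psi(a)=\log(\epsilon+e^\top\nabla^2F(a)e)$. The argument of the logarithm is the Gaussian convolution of a nonnegative measure. So $\psi(a)+|a|^2/2$ is a log-Laplace transform, and is convex. It follows that
$$\psi(a+\nabla\psi(a))\ge\psi(a)+\tfrac12|\nabla\psi(a)|^2.$$
The oscillation of $\psi$ is at most $L$, so $|\nabla\psi|\le\sqrt{2L}$. As $\sqrt2/3<\log2$,
$$\tfrac12(H-\epsilon I)\preceq\nabla^2F(a)\preceq2H+\epsilon I\qquad\text{for }|a|\le1/(3\sqrt L).\tag{15}$$
Average the inequality $f(u)\ge f(X)+\langle\nabla f(X),u-X\rangle$ over $X\sim\mathcal N(\lambda u,I)$ and integrate by parts:
$$\begin{aligned}f(u)&\ge F(\lambda u)+(1-\lambda)\langle\nabla F(\lambda u),u\rangle-\operatorname{tr}\nabla^2F(\lambda u)\\&=F(0)+\langle\nabla F(0),u\rangle+\int_0^\lambda(1-t)\,u^\top\nabla^2F(tu)u\,dt-\operatorname{tr}\nabla^2F(\lambda u).\end{aligned}$$
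Now use (15), $\nabla^2F\succeq0$ and $\int_0^\lambda(1-t)\,dt\ge\lambda/2$. ∎

**Proof of Lemma 2.** The update, the quadratic term of $\Psi$, differences of $\Psi$ and (14) are invariant under affine changes of variable. So take $\rho=\mathcal N(0,I)$. Put
$$H=\nabla^2F(\mu),\quad P=I-S,\quad u=\theta^\circ-\mu,\quad y=u^\top Hu,\quad \epsilon=\frac1{2RT}.$$
By (13), $\nabla F(\mu)=-\mu$ and $P=H(I+H)^{-1}$. Apply Lemma 4 to $z\mapsto f(\mu+S^{1/2}z)$ at the point $S^{-1/2}u$, whose squared norm is $|u|^2+y$. For every admissible $\lambda$,
$$f(\theta^\circ)\ge\mathbb E_qf-\langle\mu,u\rangle+\Gamma_\lambda-2\operatorname{tr}P-d\epsilon,\qquad \Gamma_\lambda=\tfrac\lambda4\big(y-\epsilon(|u|^2+y)\big).$$
The Gibbs variational inequality gives
$$\mathbb E_qf+\log\mathbb E_\rho e^{-f}\ge-D_{\rm KL}(q\|\rho)=-\tfrac12\big(|\mu|^2-\operatorname{tr}P+\log\det(I+H)\big).$$
Each eigenvalue $h$ of $H$ has $1+h\le\kappa^2$ by Lemma 1, and $\log(1+h)\le\frac h{1+h}(1+\log(1+h))$. Thus $\log\det(I+H)\le(1+L)\operatorname{tr}P$. Combining these bounds and using $L\ge4$,
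$$\tfrac12|u|^2+\Gamma_\lambda\le\tfrac12|\theta^\circ|^2+\xi+L\operatorname{tr}P+d\epsilon.\tag{16}$$

First take $\lambda=0$. The hypothesis gives $\frac12|u|^2\le R^2/4+dL+1$, so $|u|\le R$. We may therefore take $\lambda=1/(3\sqrt{L(R^2+y)})$, for which
$$\Gamma_\lambda\ge\frac{(1-\epsilon)\min\{y,R^2\}}{12\sqrt2\,R\sqrt L}-\epsilon R\ge\gamma\min\{y,R^2\}-\epsilon R\ge\gamma\,u^\top Pu-\epsilon R.$$
The last step uses $P\preceq H$ and $P\preceq I$.

The damped covariance is $I-\gamma P$, and its inverse is at most $I+2\gamma P$. So the quadratic term of $\Psi(b)$ is at most $\frac12|u|^2+\Gamma_\lambda+\epsilon R$. The determinant term changes by
$$\frac L\gamma\log\det(I-\gamma P)\le-L\operatorname{tr}P.$$
With (16), this gives $\Psi(b)\le\Psi(\rho)+\xi+\epsilon(d+R)$, and $\epsilon(d+R)\le1/T$. ∎

**Proof of Lemma 3.** Hölder's inequality gives $J_i\ge0$. For a Gaussian $\rho$ with precision $\Lambda$,
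$$\Psi(\rho)=-\log\rho(\theta^\circ)-\Big(\frac L\gamma-\frac12\Big)\log\det\Lambda+\text{const}.$$
The first claim follows from the definition of $J_i$ and the concavity of $\log\det$.

Let $a_j=\sqrt{b_j}$ and $a_i'=\sum_jW_{ij}a_j$. The arithmetic–geometric mean inequality gives $a_i'\ge e^{-J_i/2}\sqrt{\rho_i}$. Hence
$$J_i\ge2-2e^{-J_i/2}\ge2-2\langle a_i',\sqrt{\rho_i}\rangle=1-\|a_i'\|^2+\|a_i'-\sqrt{\rho_i}\|^2.$$
Put $E^2=\sum_iv_i\|a_i'-\sqrt{\rho_i}\|^2$. The families $a$ and $a'$ have the same $v$-mean, and the gap inequality extends to $L^2$-valued vectors. So
$$\sum_iv_iJ_i\ge\operatorname{Var}_va-\operatorname{Var}_va'+E^2\ge g\operatorname{Var}_va+E^2.$$
By the triangle and Cauchy–Schwarz inequalities,
$$\frac\Omega2=\operatorname{Var}_v\sqrt\rho\le\Big(\sqrt{(1-g)\operatorname{Var}_va}+E\Big)^2\le\frac{g\operatorname{Var}_va+E^2}g.\qquad∎$$
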